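\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\Ex}{\mathbb E}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\VCd}{VCdim}
\DeclareMathOperator{\apx}{apx}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\mar}{mar}
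\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Global Stability under Noise and Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chase, Chornomaz, Moran, and Yehudayoff (STOC 2024) proved that only finite classes have globally stable agnostic learners. Blondal, Gao, Hatami, and Hatami (COLT 2025) showed that this persists when the best hypothesis has small loss, whereas Littlestone classes become learnable if the stability parameter may vanish with the excess error. We ask how much of agnostic learning can be kept when the stability parameter is a constant.

First, we prove that every Littlestone class has, for every $\alpha>0$, a learner whose excess over the Bayes loss is at most $1+\alpha$ times that of the class, plus $\epsilon$, and whose list size does not depend on $\epsilon$. Thus agnostic global stability at any approximation ratio above $1$ is equivalent to online learnability. A slack of this order is necessary for every infinite class.

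Second, we compare the realizable and agnostic list sizes. If the class attains the Bayes loss, arbitrary label noise increases the list size by at most one. Without this assumption the increase can be unbounded: for every $\gamma\in(0,1/2)$ there are finite partial classes with realizable list size $O(1/\gamma)$ for which even weak learning needs arbitrarily long lists once the best concept may have loss $\gamma$. The proof combines a boosting argument with a fixed point theorem for cyclic group actions.
\end{abstract}

\section{Introduction}

We work in the PAC model for binary classification. There is a domain $X$ and an unknown distribution $\cD$ on $X\times\{0,1\}$. The \emph{population loss} of a hypothesis $h:X\to\{0,1\}$ is
\[
\cL_\cD(h)\coloneqq\Pr_{(\bm x,\bm y)\sim\cD}[h(\bm x)\neq\bm y],
\]
and $\cL_\cD(\cH)\coloneqq\inf_{h\in\cH}\cL_\cD(h)$ for a class $\cH$. A \emph{learning rule} $\bm\cA$ is a possibly randomized map from samples to hypotheses, which need not belong to $\cH$. Boldface letters denote random variables. We make the usual measurability assumptions; the reader may take $X$ to be countable.

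The \emph{Bayes loss} $\cL^*_\cD$ is the least loss of any hypothesis, and the \emph{approximation error} of $\cH$ is
\[
\apx_\cD(\cH)\coloneqq\cL_\cD(\cH)-\cL_\cD^*.
\]
A distribution is \emph{realizable} if $\cL_\cD(\cH)=0$. This can fail for two reasons: the labels can be \emph{noisy} ($\cL^*_\cD>0$), or the class can be \emph{misspecified} ($\apx_\cD(\cH)>0$). We show that the two affect stability very differently.

\paragraph{Global stability and list replicability.}
A globally stable learner returns one particular good hypothesis with noticeable probability~\cite{BLM20}. A list-replicable learner almost always returns one of a few good hypotheses~\cite{CMY23,DPVV23}. We state both notions with a general target loss.

\begin{definition}\label{def:main}
Let $T$ assign a target loss $T(\cD)$ to every distribution in some family.
\begin{itemize}
\item The target is \emph{$\rho$-stably achievable} if for every $\epsilon>0$ there are $\bm\cA$ and $n$ such that, for every $\cD$ in the family, some $h$ has $\cL_\cD(h)\le T(\cD)+\epsilon$ and $\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]\ge\rho$.
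\item The target is \emph{achievable with list size $L$} if for all $\epsilon,\delta>0$ there are $\bm\cA$ and $n$ such that, for every $\cD$ in the family, some list of at most $L$ hypotheses, each of loss at most $T(\cD)+\epsilon$, contains $\bm\cA(\bm S)$ with probability at least $1-\delta$.
\end{itemize}
We say that $\cH$ has \emph{realizable list size $L$} if the target $0$ is achievable with list size $L$ on the realizable distributions.
\end{definition}

Here $\rho$ and $L$ do not depend on $\epsilon$. List size $L$ implies $\rho$-stability for every $\rho<1/L$.

In the realizable case, constant stability is possible exactly when the Littlestone dimension $\ldim(\cH)$ is finite~\cite{ALMM19,BLM20}. For the agnostic target $\cL_\cD(\cH)$, Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY24} proved that it is possible only when $\cH$ is finite. They proposed two relaxations, both settled by Blondal, Gao, Hatami, and Hatami~\cite{BGHH25}. If $\rho$ may depend on $\epsilon$, the learnable classes are the Littlestone classes; this was proved independently by Hopkins and Moran~\cite{HM25}. If $\rho$ is constant and we are promised that $\cL_\cD(\cH)\le\gamma$ for some $\gamma>0$, again only finite classes are learnable. So neither relaxation gives an infinite class a constant stability parameter.

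\paragraph{Stability with an oracle inequality.}
Our first theorem gives a relaxation that does, and shows that its form cannot be improved.

\begin{theorem}[Agnostic global stability]\label{thm:oracle}
Let $\cH\subseteq\{0,1\}^X$.
\begin{itemize}
\item[(i)] If $1\le d=\ldim(\cH)<\infty$ and $\alpha\in(0,1]$, then on the family of all distributions the target
\[
\cL_\cD(\cH)+\alpha\cdot\apx_\cD(\cH)
\]
is achievable with list size $4\big(2(d+1)/\alpha\big)^d$. The rule is deterministic and uses $O\big(d^2(\VCd(\cH)+\log(1/\delta))/\epsilon^2\big)$ examples.
\item[(ii)] Let $\cH$ be infinite, $\gamma,\rho\in(0,1]$, and $\epsilon>0$. Suppose that there are $\bm\cA$ and $n$ such that, for every $\cD$ with $\cL_\cD(\cH)\le\gamma$, some $h$ has $\cL_\cD(h)\le\cL_\cD(\cH)+\epsilon$ and $\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]\ge\rho$. Then $\rho\le4\epsilon/\gamma$.
\end{itemize}
\end{theorem}

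Every hypothesis on the list in (i) satisfies the oracle inequality
\[
\cL_\cD(h)-\cL^*_\cD\le(1+\alpha)\big(\cL_\cD(\cH)-\cL^*_\cD\big)+\epsilon,
\]
and in particular $\cL_\cD(h)\le(1+\alpha)\cL_\cD(\cH)+\epsilon$. On realizable distributions the target is $0$, so achieving it stably forces $\ldim(\cH)<\infty$. Hence, for every fixed $\alpha>0$, \emph{a class has a globally stable learner with this guarantee if and only if it is online learnable}.

By (ii), the term $\alpha\cdot\apx_\cD(\cH)$ cannot be replaced by anything sublinear, for any infinite class. Indeed, if $\varphi$ is nondecreasing and $\cL_\cD(\cH)+\varphi(\apx_\cD(\cH))$ is $\rho$-stably achievable, then $\varphi(\gamma)\ge\rho\gamma/4$ for all $\gamma\in(0,1]$.

The theorem also unifies the two relaxations of~\cite{CCMY24}. Fix an infinite Littlestone class, and ask for excess error $\epsilon$ under the promise $\cL_\cD(\cH)\le\gamma$, where $\epsilon\le\gamma$. The optimal list size then lies between $\gamma/(4\epsilon)$ and $O_d((\gamma/\epsilon)^d)$. It stays bounded exactly when the ratio $\gamma/\epsilon$ does.

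\paragraph{Noise versus misspecification.}
The bounds above, like those of~\cite{BGHH25,HM25}, pass through the Littlestone dimension. The realizable list size can be far smaller than this dimension, and it is now studied as a parameter in its own right, for total and partial classes~\cite{BHHLT26,Zha26}. Does it control the agnostic list size?

A \emph{partial class} is a set $\cH\subseteq\{0,1,*\}^X$, where the value $*$ counts as an error in the loss~\cite{AHHM21}. Learning rules still output total hypotheses. The reduction of~\cite{BGHH25} applies to partial classes as well, but it loses a factor exponential in the sample complexity of the realizable learner. Our second theorem shows that label noise requires almost no loss, while under misspecification no bound in terms of the realizable list size and the accuracy exists.

\begin{theorem}[Realizable versus agnostic list size]\label{thm:sep}
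\leavevmode
\begin{itemize}
\item[(i)] Let $\cH$ be a total class or a finite partial class, with realizable list size $L$. On the distributions with $\apx_\cD(\cH)=0$, the target $\cL_\cD(\cH)$ is achievable with list size $L+1$.
\item[(ii)] For every $\gamma\in(0,1/2)$ and every integer $m\ge3$, there is a finite partial class $\cH$ with realizable list size at most $12/\gamma$ and the following property. Let $\kappa>0$, and suppose that there are $\bm\cA$ and $n$ such that, for every $\cD$ with $\cL_\cD(\cH)\le\gamma$, some $h$ has
\[
\cL_\cD(h)\le\tfrac12-\kappa\quad\text{and}\quad\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]\ge\rho.
\]
Then $\rho\le1/(m+1)$.
\end{itemize}
\end{theorem}

For example, there are partial classes of realizable list size at most $1200$ for which reaching loss $0.49$, when some concept has loss $0.01$, needs arbitrarily long lists. Additional examples do not help. The same separation holds for total multiclass classes (Remark~\ref{rem:multi}).

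\paragraph{Relation to earlier work.}
The proof of Theorem~\ref{thm:oracle}~(i) uses a finite version of the Cantor--Bendixson derivative. This is a variant of known constructions: the irreducible classes of Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM21}, the essential hypotheses of Lyu~\cite{Lyu25}, and the majorities of Malliaris and Moran~\cite{MM21}; see also Moran and Yan~\cite{MY26}. In the realizable case, the comparable bound $(d+2)^d$ is due to Blondal, P.~Hatami, Lalov, and Tretiak (see~\cite[Section~1.4]{Zha26}). The new point is that the derivative changes the excess over the Bayes loss only by a \emph{factor}, so the list can be fixed before $\epsilon$ is. Theorem~\ref{thm:oracle}~(ii) is a quantitative form of the arguments of~\cite{CCMY24,BGHH25}.

In Theorem~\ref{thm:sep}~(ii), the passage from a learner to a map into a low-dimensional complex follows~\cite{CMY23,CCMY24}. The reweighting step comes from boosting, and is related to the entropy tilting of Zhang~\cite{Zha26}. The construction was suggested by the dimension-raising orbit maps of Dranishnikov and West~\cite{DW97} and by Goodwillie's theorem on free loop spaces~\cite{Goo85}, although it uses neither result.

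Two questions are not settled here. The two parts of Theorem~\ref{thm:oracle} do not match in the exponent of $1/\alpha$, and for additive error the exponent $O(\VCd(\cH))$ of~\cite{HM25} can be smaller than $d$. We also do not know whether Theorem~\ref{thm:sep}~(ii) holds for total binary classes.

\subsection{Preliminaries: Littlestone Dimension, Uniform Convergence, and Excess Loss}

A \emph{mistake tree} is a complete binary tree whose internal nodes are labelled by points of $X$, and whose two edges below each such node are labelled $0$ and $1$. Each root-to-leaf path is thus a sequence of examples. A class \emph{shatters} the tree if every such path is consistent with a member of the class. The \emph{Littlestone dimension} is the largest depth of a shattered tree~\cite{Lit88}, and $\ldim(\emptyset)=-1$. If $\cG$ is nonempty and has finite dimension, then for each $x$ at most one of the two classes $\{h\in\cG:h(x)=y\}$ has dimension $\ldim(\cG)$.

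Write $\cL_S(h)$ for the fraction of examples in a sample $S$ on which $h$ errs. A total class is PAC learnable if and only if its VC dimension is finite, and $\VCd\le\ldim$. By uniform convergence, a sample of size $O((\VCd(\cH)+\log(1/\delta))/\eta^2)$ satisfies $\sup_{h\in\cH}|\cL_{\bm S}(h)-\cL_\cD(h)|\le\eta$ with probability at least $1-\delta$~\cite{SB14}. Finite partial classes have uniform convergence by Hoeffding's inequality.

Let $f^*$ be a hypothesis of loss $\cL_\cD^*$, and let $w(x)\coloneqq|2\Pr[\bm y=1\mid\bm x=x]-1|$. Every hypothesis $h$ satisfies
\begin{equation}\label{eq:excess}
\cL_\cD(h)-\cL^*_\cD=\Ex\big[w(\bm x)\,\1[h(\bm x)\ne f^*(\bm x)]\big].
\end{equation}
For a partial concept the left side is at least the right side, since the value $*$ at $x$ has conditional excess loss $(1+w(x))/2\ge w(x)$. Finally, $a_+\coloneqq\max(a,0)$.

\section{Theorem~\ref{thm:oracle}~(i): Stability from finite Littlestone dimension}

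We attach to every nonempty subclass of $\cH$ a small set of hypotheses, its core. The near-optimal subclasses for a fixed $\cD$ form a chain, and the union of the cores along this entire chain is bounded. The learner finds an element of this union by trapping a true near-optimal subclass between two empirical ones.

Put $\beta\coloneqq\alpha/(2(d+1))$ and $b\coloneqq1/\beta$.

\begin{definition}[Derivative]
The \emph{derivative} $\cG'$ of a class $\cG$ is the set of all $f\in\{0,1\}^X$ for which there is a finitely supported distribution $Q$ on $\cG\setminus\{f\}$ with
\[
\Pr_{\bm h\sim Q}[\bm h(x)\ne f(x)]\le\beta\quad\text{for all }x\in X.
\]
\end{definition}

Clearly $\cG_1\subseteq\cG_2$ implies $\cG_1'\subseteq\cG_2'$.

\begin{lemma}\label{lem:der}
Let $\cG$ be a nonempty class with $s=\ldim(\cG)\le d$.
\begin{itemize}
\item[(a)] $\ldim(\cG')\le s-1$.
\item[(b)] If $\cG'=\emptyset$, then $|\cG|\le N_s\coloneqq1+b+\dots+b^s$.
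\item[(c)] For every $\cD$ and $f\in\cG'$, we have $\cL_\cD(f)-\cL^*_\cD\le(1-\beta)^{-1}\sup_{h\in\cG}(\cL_\cD(h)-\cL^*_\cD)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $\cG'$ shatters a tree of depth $s$. Fix a path and some $f\in\cG'$ consistent with it. Since $(s+1)\beta<1$, on any $s+1$ points $f$ agrees with a member of $\cG\setminus\{f\}$. Choose such a member $h$ that agrees with $f$ on the path, and a point $x$ with $h(x)\ne f(x)$. Another member agrees with $f$ on the path and at $x$. Placing $x$ at the end of the path, for every path, gives a tree of depth $s+1$ shattered by $\cG$. This is a contradiction.

(b) We use induction on $s$, with $N_{-1}=0$. Subclasses of $\cG$ also have empty derivative, so we may assume that $\cG$ is finite. Choose $f$ so that every class $\cG_x\coloneqq\{h\in\cG:h(x)\ne f(x)\}$ has dimension less than $s$. If $\cG\setminus\{f\}$ is empty, we are done. Otherwise its uniform distribution does not witness $f\in\cG'$, so some $x$ has $\beta|\cG\setminus\{f\}|<|\cG_x|\le N_{s-1}$. Hence $|\cG|\le1+bN_{s-1}=N_s$.

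(c) If $f(x)\ne f^*(x)$, then $\Pr_{\bm h\sim Q}[\bm h(x)\ne f^*(x)]\ge1-\beta$. Now apply~\eqref{eq:excess}.
\end{proof}

For nonempty $\cG\subseteq\cH$, let $\rk(\cG)$ be the largest $r$ for which the $r$-th derivative of $\cG$ is nonempty, and let $\core(\cG)$ be that derivative. By Lemma~\ref{lem:der}, $0\le\rk(\cG)\le d$ and $|\core(\cG)|\le N_{d-\rk(\cG)}$. The rank is monotone under inclusion, and
\begin{equation}\label{eq:core}
\cG_1\subseteq\cG_2\ \text{ and }\ \rk(\cG_1)=\rk(\cG_2)\quad\Longrightarrow\quad\core(\cG_1)\subseteq\core(\cG_2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}~(i)]
For $t>0$, let $\cV(t)\coloneqq\{h\in\cH:\cL_\cD(h)\le\cL_\cD(\cH)+t\}$. The list is
\[
\Lambda\coloneqq\bigcup_{0<t\le\epsilon/2}\core(\cV(t)).
\]
By~\eqref{eq:core}, the cores of those $\cV(t)$ that have a given rank $r$ are nested, so their union has at most $N_{d-r}$ elements. Thus $|\Lambda|\le N_0+\dots+N_d\le4b^d$. Since $(1-\beta)^{-d}\le(1-\alpha/2)^{-1}\le1+\alpha$, Lemma~\ref{lem:der}~(c) shows that every $f\in\Lambda$ satisfies
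\[
\cL_\cD(f)-\cL^*_\cD\le(1+\alpha)\big(\apx_\cD(\cH)+\epsilon/2\big)\le(1+\alpha)\apx_\cD(\cH)+\epsilon.
\]

Let $\eta\coloneqq\epsilon/(8(d+1))$. Given a sample $S$, the rule forms the nonempty classes
\[
\widehat\cV_j\coloneqq\Big\{h\in\cH:\cL_S(h)\le\min_{h'\in\cH}\cL_S(h')+4j\eta\Big\},\qquad j=0,\dots,d+1.
\]
Their $d+2$ ranks are nondecreasing and lie in $\{0,\dots,d\}$. The rule picks $j\le d$ with $\rk(\widehat\cV_j)=\rk(\widehat\cV_{j+1})$ and outputs any element of $\core(\widehat\cV_j)$.

With probability at least $1-\delta$, all empirical losses on $\cH$ are within $\eta$ of the population losses. In that case $\widehat\cV_j\subseteq\cV(t)\subseteq\widehat\cV_{j+1}$ for $t=(4j+2)\eta\le\epsilon/2$. The three classes have the same rank, so by~\eqref{eq:core} the output lies in $\core(\cV(t))\subseteq\Lambda$.
\end{proof}

\section{Theorem~\ref{thm:oracle}~(ii): A linear slack is necessary}

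We use the local Borsuk--Ulam theorem.

\begin{theorem}[{\cite[Theorem A]{CCMY24}}]\label{thm:lbu}
Let $k\ge2$. If finitely many open sets cover the sphere $\Sph^{k-1}$ and none of them contains a pair of antipodal points, then some point lies in at least $(k+2)/2$ of them.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}~(ii)]
Let $k\coloneqq\lfloor2/\rho\rfloor\ge2$, and assume towards a contradiction that $\epsilon<\rho\gamma/4$. Then $\epsilon<\gamma/(2k)$.

Repeatedly choose a point on which the current subclass is not constant, and keep an infinite side. This gives distinct points $x_i$, labels $b_i$, and $h_i\in\cH$, for $i\ge0$, with $h_i(x_j)=b_j$ for $j<i$ and $h_i(x_i)\ne b_i$. By Ramsey's theorem, after passing to a subsequence, either $h_i(x_j)=b_j$ for all $i<j$, or $h_i(x_j)\ne b_j$ for all $i<j$. Put $h_i'\coloneqq h_{k+1}$ in the first case and $h'_i\coloneqq h_{i+1}$ in the second. For $1\le i\le k$, the hypotheses $h_i$ and $h_i'$ both give $x_0$ the label $b_0$, and among $x_1,\dots,x_k$ they differ exactly at $x_i$.

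For $\theta\in\R^k$ with $\|\theta\|_1=1$, let $\cD_\theta$ give mass $1-\gamma$ to $(x_0,b_0)$ and mass $\gamma|\theta_i|$ to $(x_i,\1[\theta_i>0])$. Write $\cL_\theta$ for its loss, and note that $\cL_\theta(\cH)\le\gamma$. Choose $i$ with $|\theta_i|\ge1/k$. For each of $\theta$ and $-\theta$, use whichever of $h_i,h_i'$ is correct at $x_i$. This gives the first of the inequalities
\begin{equation}\label{eq:antipodal}
\cL_\theta(\cH)+\cL_{-\theta}(\cH)\le\gamma-\frac\gamma k,\qquad\qquad\cL_\theta(h)+\cL_{-\theta}(h)\ge\gamma,
\end{equation}
and the second holds for every hypothesis $h$. Define
\[
U_h\coloneqq\Big\{\theta:\Pr_{\bm S\sim\cD_\theta^n}[\bm\cA(\bm S)=h]>\frac2{k+2}\ \text{ and }\ \cL_\theta(h)<\cL_\theta(\cH)+\frac\gamma{2k}\Big\}.
\]
These sets are open, and they cover the sphere because $\rho>2/(k+2)$. By~\eqref{eq:antipodal}, none of them contains antipodal points. Theorem~\ref{thm:lbu}, applied to a finite subcover, gives a $\theta$ at which the output probabilities sum to more than $1$.
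\end{proof}

\section{Theorem~\ref{thm:sep}~(i): Label noise costs one list element}

We relabel the data by unanimous votes of independent empirical risk minimizers, and discard the points on which the vote is not unanimous. The resulting distribution is determined by $\cD$ and is almost realizable, so the realizable learner can be run on it.

\begin{proof}[Proof of Theorem~\ref{thm:sep}~(i)]
Fix $\epsilon,\delta\in(0,1)$; it suffices to reach excess error $2\epsilon$. Let $\bm\cA$ be the realizable learner with accuracy $\epsilon$, failure probability $\delta/3$, and sample size $n\ge1$. Put $r\coloneqq\lceil24n/(\epsilon\delta)\rceil$. By uniform convergence, empirical risk minimization on a sample of suitable size, independent of $\cD$, returns $\bm c\in\cH$ with
\begin{equation}\label{eq:erm}
\Ex[\cL_\cD(\bm c)]-\cL^*_\cD\le\frac{\epsilon}{2r}\qquad\text{whenever }\apx_\cD(\cH)=0.
\end{equation}

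A \emph{trial} uses fresh examples to draw a point $\bm x$ and $r$ independent copies of $\bm c$. It succeeds, and returns $(\bm x,y)$, if all copies take the same value $y\in\{0,1\}$ at $\bm x$. The new rule runs $T\ge2n/\epsilon$ independent trials. If fewer than $\epsilon T/2$ succeed, it outputs a fixed hypothesis $h_0$. Otherwise it runs $\bm\cA$ on the first $n$ returned examples.

Let $q_y(x)\coloneqq\Pr[\bm c(x)=y]$. A trial returns an example according to the measure $\nu$ that has density $q_y(x)^r$ with respect to the marginal of $\cD$. Let $a\le1$ be the total mass of $\nu$, and let $\cL_\nu(h)$ be the $\nu$-mass of the errors of $h$. With $q(x)\coloneqq q_{f^*(x)}(x)$, we have pointwise
\[
w\,\1[h\ne f^*]\le q^r\,\1[h\ne f^*]+r\,w\,(1-q).
\]
Taking expectations and using~\eqref{eq:excess} and~\eqref{eq:erm} gives, for every hypothesis $h$,
\begin{equation}\label{eq:transfer}
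\cL_\cD(h)-\cL^*_\cD\le\cL_\nu(h)+\epsilon/2.
\end{equation}
In particular, $h_0$ has excess error at most $2\epsilon$ if $a\le\epsilon$.

Since $u^r(1-u)\le1/r$ on $[0,1]$, we have $\Ex[\cL_\nu(\bm c)]\le2/r$. Fix $c\in\cH$ with $\cL_\nu(c)\le2/r$. If $a\ge\epsilon/4$, let $\cD'$ be $\nu$ conditioned on $c$ being correct. It is realizable, and its total variation distance from $\nu/a$ is at most $8/(r\epsilon)\le\delta/(3n)$. So on $n$ examples from $\nu/a$, the output of $\bm\cA$ lies in its list for $\cD'$ with probability at least $1-2\delta/3$. Each $h$ on this list has $\cL_\nu(h)\le\epsilon+2/r$, and hence excess error at most $2\epsilon$ by~\eqref{eq:transfer}.

The final list consists of these at most $L$ hypotheses if $a\ge\epsilon/4$, together with $h_0$ if $a\le\epsilon$. Choose $T$ so that the fraction of successful trials is within $\epsilon/4$ of $a$ with probability at least $1-\delta/3$. On this event the rule takes the first branch only if $a\le\epsilon$, and the second only if $a\ge\epsilon/4$. Given which trials succeed, the returned examples are independent with distribution $\nu/a$. The output is therefore on the list with probability at least $1-\delta$.
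\end{proof}

The extra element is needed. The class of both functions on a single point has realizable list size $1$. As the bias of the label varies, continuity gives a distribution on which an accurate rule returns each function with probability $1/2$.

\section{Theorem~\ref{thm:sep}~(ii): Misspecification has unbounded cost}

We begin with an overview. The learner will have to round a point $t\in[-1,1]^m$ to a vertex of the cube, respecting the signs of its large coordinates. Along with $t$, the data reveal $p$ rounding rules, arranged in a cycle with no distinguished starting point. Each rule is ambiguous in at most two coordinates, so it is enough to agree on a position in the cycle.

A realizable distribution avoids a $\gamma$-fraction of the cycle. This breaks the rotational symmetry and lets the learner narrow the choice to $O(1/\gamma)$ positions. With loss $\gamma$ allowed, the data may be spread around the whole cycle. A learner then defines a rotation-invariant map, and an equivariant fixed point theorem shows that this map needs $m$ dimensions.

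\subsection{The construction}

Choose a prime $p>m$ so large that $k\coloneqq\lfloor\gamma p\rfloor$ satisfies $k\ge1$ and $\lceil p/k\rceil\le1/\gamma+1$. This is possible since $p/k\to1/\gamma$. Let $\omega\coloneqq\exp(2\pi\sqrt{-1}/p)$, let $\Sph$ be the unit sphere of $\C^m$, and give
\[
W\coloneqq[-1,1]^m\times\Sph
\]
the Euclidean metric. The additive group $\Z_p$ acts on $W$ by the isometries $g\cdot(t,z)\coloneqq(t,\omega^gz)$. Distinct points of an orbit are at distance at least $|1-\omega|$. For $u=(t,z)$ we write $t_i(u)\coloneqq t_i$.

\begin{lemma}[General position]\label{lem:generic}
There are continuous functions $\tau_1,\dots,\tau_m:\Sph\to(-\frac14,\frac14)$ and $\eta>0$ with the following property. Put $\Delta_i(t,z)\coloneqq t_i-\tau_i(z)$. For every $u\in W$, fewer than $3m$ pairs $(i,g)$ satisfy $|\Delta_i(g\cdot u)|<\eta$.
\end{lemma}

\begin{proof}
Let $P$ be the vector space of $m$-tuples $\tau$ of real polynomials on $\C^m=\R^{2m}$ of degree less than $p$. Such a polynomial can take arbitrary values at $p$ distinct points. Hence, for each set $I$ of $3m$ pairs $(i,g)$, the map
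\[
P\times\R^m\times\Sph\to\R^I,\qquad(\tau,t,z)\mapsto\big(t_i-\tau_i(\omega^gz)\big)_{(i,g)\in I},
\]
is a submersion. Its zero set is a manifold of dimension $\dim P+(3m-1)-3m<\dim P$, so its projection to $P$ has measure zero. Choose a sufficiently small $\tau$ outside these finitely many projections. For each $I$, the function $\max_{(i,g)\in I}|\Delta_i(g\cdot u)|$ is then positive on the compact set $W$. Let $\eta$ be the least of their minima.
\end{proof}

Let $\chi(u)$ be the positive part of $\eta$ minus the third smallest of $|\Delta_1(u)|,\dots,|\Delta_m(u)|$. Then $\chi$ is continuous, and $\chi(u)=0$ exactly when at most two indices $i$ have $|\Delta_i(u)|<\eta$. Define the compact, $\Z_p$-invariant set
\[
E\coloneqq\{u\in W:\chi(g\cdot u)=0\text{ for all }g\in\Z_p\}.
\]
Although $E$ is defined by $p$ conditions, $m-1$ equivariant equations suffice. For $1\le\ell\le m-1$, let
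\[
F_\ell(u)\coloneqq\sum_{g\in\Z_p}\chi(g\cdot u)\,\omega^{-\ell g},\qquad\text{so that}\qquad F_\ell(g\cdot u)=\omega^{\ell g}F_\ell(u).
\]

\begin{lemma}\label{lem:fourier}
If $F_1(u)=\dots=F_{m-1}(u)=0$, then $u\in E$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}, the number $s$ of elements $g$ with $\chi(g\cdot u)\ne0$ is at most $m-1$. If $s>0$, then $F_1(u)=\dots=F_s(u)=0$ is an invertible Vandermonde system in these $s$ nonzero values, which is impossible.
\end{proof}

The next lemma is the only topological input. Taking $K'$ to be a point and $\Gamma$ constant shows in particular that $E$ is nonempty.

\begin{lemma}[Fixed points in $E$]\label{lem:fixed}
Let $K'$ be a nonempty compact convex subset of a Euclidean space, and let $K\coloneqq[-1,1]^m\times K'$. Let $\Gamma:K\times\Sph\to K$ be continuous, with $\Gamma(y,\omega z)=\Gamma(y,z)$. Then there are $y=(t,f)\in K$ and $z\in\Sph$ with $\Gamma(y,z)=y$ and $(t,z)\in E$.
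\end{lemma}

\begin{proof}
Say $K\subseteq\R^N$, and let $B$ be a closed ball about the origin that contains $K$ in its interior. Regard $F=(F_1,\dots,F_{m-1})$ as a function on $K\times\Sph$. Extend $\Gamma$ and $F$ to $B\times\Sph$ using the nearest-point retraction $B\to K$.

Let $M\coloneqq\Sph/\Z_p$ be the lens space of dimension $2m-1$. Let $\lambda$ be the complex line bundle on $M$ whose sections are the functions $\phi:\Sph\to\C$ with $\phi(\omega z)=\omega\phi(z)$. We use the standard fact, a consequence of the Gysin sequence of $M\to\C\mathrm P^{m-1}$, that $c_1(\lambda)^j$ generates $H^{2j}(M;\Z)\cong\Z_p$ for $1\le j\le m-1$.

The map $(y,z)\mapsto(y-\Gamma(y,z),F(y,z))$ is a section of the oriented bundle
\[
\R^N\oplus\lambda\oplus\lambda^{\otimes2}\oplus\dots\oplus\lambda^{\otimes(m-1)}
\]
over $B\times M$. Over $\partial B\times M$, the sections $(y-s\Gamma,sF)$, for $0\le s\le1$, are nowhere zero. So the Euler class relative to our section on $\partial B\times M$ equals the one relative to $(y,0)$. By multiplicativity of Euler classes~\cite{MS74}, it is
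\[
\iota\times(m-1)!\,c_1(\lambda)^{m-1}\in H^{N+2m-2}(B\times M,\partial B\times M;\Z)\cong\Z_p,
\]
where $\iota$ generates $H^N(B,\partial B;\Z)$. This is nonzero because $p$ is a prime larger than $m$. Hence the section has a zero. At this zero $y=\Gamma(y,z)\in K$ and $F=0$, and Lemma~\ref{lem:fourier} applies.
\end{proof}

We now define the class. Choose $0<r<1/16$ such that $8r<|1-\omega|$, and such that $|\Delta_i(u)-\Delta_i(u')|<\eta$ for all $i$ whenever $|u-u'|\le2r$. Let $V\subseteq W$ be a finite set such that every point of $W$ is within distance $r$ of $V$. The sets
\[
V_i^+\coloneqq\{v\in V:t_i(v)\ge\tfrac12\},\qquad V_i^-\coloneqq\{v\in V:t_i(v)\le-\tfrac12\}
\]
are nonempty. The domain is
\[
X\coloneqq V\ \cup\ \{(i,v,v'):1\le i\le m,\ v\in V_i^+,\ v'\in V_i^-\}.
\]

Let $e\in E$. A point $v\in V$ is \emph{near the orbit of $e$} if $|v-g\cdot e|\le2r$ for some $g\in\Z_p$. This $g$ is unique, and we denote it by $\pos_e(v)$. We say that $e$ \emph{covers} $v$ if $v$ is near its orbit and $\pos_e(v)\notin\{1,\dots,k\}$. Define $c_e:X\to\{0,1,*\}$ by
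\[
c_e(v)\coloneqq\begin{cases}1&e\text{ covers }v,\\ *&\text{otherwise,}\end{cases}
\qquad
c_e(i,v,v')\coloneqq\begin{cases}1&e\text{ covers }v,\\0&e\text{ covers }v',\\ *&\text{otherwise.}\end{cases}
\]
The action fixes $t$, so the values of $t_i$ at two points near one orbit differ by at most $4r<\frac14$. Thus $e$ cannot cover both $v$ and $v'$, and $c_e$ is well defined. Let $\cH\coloneqq\{c_e:e\in E\}$. This class is finite because $X$ is.

Let $Z$ be the set of examples of the forms $(v,1)$, $((i,v,v'),1)$, and $((i,v,v'),0)$. The \emph{name} of such an example is $v$, $v$, and $v'$, respectively. The concept $c_e$ is correct on an example exactly when the example lies in $Z$ and $e$ covers its name.

\begin{lemma}\label{lem:noise}
Let $e\in E$. If $\cD$ is supported on examples in $Z$ whose names are near the orbit of $e$, then $\cL_\cD(\cH)\le\gamma$.
\end{lemma}

\begin{proof}
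For a uniformly random $\bm g\in\Z_p$, the point $\bm g\cdot e\in E$ fails to cover each such name with probability $k/p\le\gamma$.
\end{proof}

\subsection{The realizable learner}

\begin{lemma}\label{lem:real}
The class $\cH$ has realizable list size $8\lceil p/k\rceil\le12/\gamma$.
\end{lemma}

\begin{proof}
For $\sigma\in\{0,1\}^m$, let $h_\sigma(v)\coloneqq1$ and $h_\sigma(i,v,v')\coloneqq\sigma_i$. For $g\in\Z_p$, let $\langle g\rangle$ be its representative in $\{0,\dots,p-1\}$. An \emph{arc} is a set of $k$ cyclically consecutive residues.

Let $\cD$ be realizable. Since $\cH$ is finite, $\cL_\cD(c_e)=0$ for some $e\in E$. Given a sample with names $v_1,\dots,v_n$, the rule proceeds as follows.
\begin{enumerate}
\item For each $j$, find the unique $g_j\in\Z_p$ with $|v_j-g_j\cdot v_1|\le4r$.
\item Find an arc containing no $g_j$. Take any $a$ in this arc, and put
\[
g^*\coloneqq a+\Big\lfloor\frac1n\sum_{j=1}^n\langle g_j-a\rangle\Big\rfloor\pmod p.
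\]
\item Output $h_\sigma$, where $\sigma_i\coloneqq\1[\Delta_i(g^*\cdot v_1)>0]$.
\end{enumerate}
In step~1 we have $g_j=\pos_e(v_j)-\pos_e(v_1)$, and uniqueness follows from $8r<|1-\omega|$. Since $e$ covers every $v_j$, the arc in step~2 exists. Moving $a$ to $a+1$ inside this arc decreases every $\langle g_j-a\rangle$ by one, so $g^*$ does not depend on the choice of $a$ within the arc.

Every possible output has loss zero. Indeed, if $((i,v,v'),1)$ is in the support of $\cD$, then $t_i(v_1)\ge t_i(v)-4r>\frac14$, so $\sigma_i=1$. The label $0$ is symmetric.

It remains to count the likely outputs. Fix a set $A\subseteq\Z_p$ of size $\lceil p/k\rceil$ that meets every arc. We may choose $a$ in step~2 so that $a'\coloneqq a+\pos_e(v_1)$ lies in $A$. Then
\[
\bar g\coloneqq g^*+\pos_e(v_1)=a'+\Big\lfloor\frac1n\sum_{j=1}^n\langle\pos_e(v_j)-a'\rangle\Big\rfloor.
\]
Take $n=O(p^2\log(p/\delta))$. By Hoeffding's inequality, with probability at least $1-\delta$, for every $a'\in A$ the last average differs from its expectation by less than $\frac12$. On this event, $\bar g$ lies in a set of at most $2|A|$ residues that does not depend on the sample.

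Finally, $|g^*\cdot v_1-\bar g\cdot e|\le2r$. Thus $\sigma_i=\1[\Delta_i(\bar g\cdot e)>0]$ whenever $|\Delta_i(\bar g\cdot e)|\ge\eta$. As $e\in E$, this determines all but at most two coordinates of $\sigma$. Each value of $\bar g$ therefore gives at most four outputs, and the list has size at most $8|A|\le8/\gamma+8\le12/\gamma$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sep}~(ii)]
In view of Lemma~\ref{lem:real}, only the bound on $\rho$ remains. Assume towards a contradiction that $\rho>1/(m+1)$.

\paragraph{The vote of the learner.}
For each $\cD$ with $\cL_\cD(\cH)\le\gamma$, define a probability vector on $\{0,1\}^X$ by
\[
\phi_\cD(h)\ \propto\ \Big(\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]-\frac1{m+1}\Big)_+\cdot\big(1-2\cL_\cD(h)-\kappa\big)_+.
\]
The assumption on $\bm\cA$ makes the normalizing sum positive, so $\phi_\cD$ is continuous in $\cD$. It has at most $m$ nonzero entries. Hence the \emph{vote}
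\[
f_\cD\coloneqq\sum_h\phi_\cD(h)\,(2h-1)\in[-1,1]^X
\]
always lies in a fixed finite union $\Pi$ of polytopes of dimension at most $m-1$. For $f\in[-1,1]^X$ and an example $\zeta=(x,y)$, let $\mar(f,\zeta)\coloneqq(2y-1)f(x)$. Then
\begin{equation}\label{eq:avgmargin}
\Ex_{\bm\zeta\sim\cD}[\mar(f_\cD,\bm\zeta)]=\sum_h\phi_\cD(h)\,(1-2\cL_\cD(h))\ge\kappa.
\end{equation}

\paragraph{Reweighting.}
For $e\in E$ and $\zeta\in Z$ with name $v$, let $\psi_e(\zeta)\coloneqq\big(2-\dist(v,\Z_p\cdot e)/r\big)_+$. Put $R\coloneqq4|Z|/\kappa$. For $f\in[-1,1]^X$, define a distribution on $Z$ by
\[
\cD_{e,f}(\zeta)\ \propto\ \psi_e(\zeta)\exp\big(-R\,(\mar(f,\zeta)-\kappa/2)\big).
\]
Some $v\in V$ is within distance $r$ of $e$, so the example $(v,1)$ has positive weight. Thus $\cD_{e,f}$ is well defined and continuous in $(e,f)$. It depends on $e$ only through its orbit, and $\cL_{\cD_{e,f}}(\cH)\le\gamma$ by Lemma~\ref{lem:noise}. Let $\Phi(e,f)$ be the vote of the learner on $\cD_{e,f}$.

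\begin{claim}\label{claim:margin}
Suppose $e\in E$ and $\Phi(e,f)=f$. Then $\mar(f,\zeta)>\kappa/2$ for every $\zeta\in Z$ whose name is within distance $r$ of $e$.
\end{claim}

\begin{proof}
Otherwise some $\zeta$ has unnormalized weight at least $1$, so the normalizing sum is at least $1$. Since $\psi_e\le2$ and $s\exp(-Rs)<1/R$ for all real $s$, we get
\[
\Ex_{\bm\zeta\sim\cD_{e,f}}[\mar(f,\bm\zeta)-\kappa/2]<2|Z|/R=\kappa/2.
\]
This contradicts~\eqref{eq:avgmargin}.
\end{proof}

\paragraph{The fixed point.}
Define the Lipschitz map $Y:[-1,1]^X\to\R^m$ by
\[
Y_i(f)\coloneqq\max_{v\in V_i^+}\ \min_{v'\in V_i^-}f(i,v,v').
\]
Since $\Pi$ has dimension at most $m-1$, the set $Y(\Pi)$ has measure zero. Choose
\[
\xi\in(-\kappa/2,\kappa/2)^m\setminus Y(\Pi).
\]
By the Tietze theorem, $\Phi$ extends to a continuous map $W\times[-1,1]^X\to[-1,1]^X$. Averaging over $\Z_p$ makes the extension invariant in its first argument, without changing it over $E$. Let $\clip$ truncate each coordinate to $[-1,1]$, and apply Lemma~\ref{lem:fixed} with $K'=[-1,1]^X$ and
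\[
\Gamma\big((t,f),z\big)\coloneqq\Big(\clip\big(t-Y(f)+\xi\big),\ \Phi\big((t,z),f\big)\Big).
\]
We obtain $e=(t,z)\in E$ and $f$ with
\[
\Phi(e,f)=f\qquad\text{and}\qquad t=\clip\big(t-Y(f)+\xi\big).
\]
Since $e\in E$, the function $f$ is a vote, so $f\in\Pi$. Pick $u\in V$ with $|u-e|\le r$.

Suppose $t_i=1$. Then $u\in V_i^+$, and Claim~\ref{claim:margin} gives $f(i,u,v')>\kappa/2$ for all $v'\in V_i^-$. Hence $Y_i(f)>\kappa/2>\xi_i$, and the $i$-th coordinate of $\clip(t-Y(f)+\xi)$ is less than $1$. This is impossible.

Suppose $t_i=-1$. Then $u\in V_i^-$, and the claim gives $f(i,v,u)<-\kappa/2$ for all $v\in V_i^+$. Hence $Y_i(f)<-\kappa/2<\xi_i$, which is impossible in the same way.

So every $t_i$ lies in $(-1,1)$ and no coordinate is truncated. It follows that $Y(f)=\xi$, contradicting $\xi\notin Y(\Pi)$.
\end{proof}

\begin{remark}[Total multiclass classes]\label{rem:multi}
Replace every $*$ in a concept $c\in\cH$ by a new label used only by $c$. This gives a finite total multiclass class. The lower bound is unchanged: the distributions above use only the labels $0$ and $1$, and replacing new labels by $0$ in the output harms neither loss nor stability.

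In the realizable case, output $c$ if its new label appears in the sample, and otherwise run the rule of Lemma~\ref{lem:real}. If the new label has mass more than $\epsilon$, it appears in a large sample with probability at least $1-\delta$. Otherwise, use the list of Lemma~\ref{lem:real} for the distribution conditioned on the labels $0$ and $1$, together with $c$. Its members have loss at most $\epsilon$. So the realizable list size is at most $12/\gamma+1$.
\end{remark}

\end{document}
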